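# Optimal Shield Decentralization Cannot Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized shield for multi-agent reinforcement learning can always be split into individual shields that need no communication, but the split may forbid safe behavior. We ask whether an algorithm can keep this loss close to the unavoidable minimum, measuring permissiveness by the growth rate of the admitted traces. We prove that it cannot, even for two agents with two actions each who observe a fair coin. No algorithm separates centralized shields that have a finite-state decentralization of full rate from those whose decentralizations all have rate at most ε. We also determine the possible optimal rates: they are exactly the nonnegative reals that can be computed from above. Without the coin, the optimal rate is computable, and finite-state shields approach it.

## 1 Introduction

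A shield keeps a reinforcement learning agent safe by overriding actions that could lead to a violation of a specification [2]. In a team, a single shield acting on joint actions requires communication at every step. Melcer, Amato and Tripakis [13] remove this requirement by decomposing a centralized shield into individual shields. Each one sees a shared label and its own agent's actions.

Safety alone is easy to preserve, since one can prescribe a single joint action in every situation. The real task is to preserve the agents' freedom. The algorithm of [13] is maximally permissive on inputs that are already Cartesian and unambiguous, and in their gridworld it keeps an average of 22.07 out of 23.30 joint actions. Its authors ask for measures of permissiveness to guide the algorithm's choices, and for a method that is maximally permissive on every input.

We begin by turning their action count into a long-run rate. This lets us compare a decentralized shield with all others, including those that are incomparable with it under inclusion.

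Our main result is that no algorithm achieves any positive fraction of the optimal rate. Every decomposition algorithm has an input on which it does almost as badly as prescribing one joint action, although a finite-state decentralized shield matches the centralized rate. The proof builds a specification under which any shield of rate above ε must carry out an arbitrarily long computation.

We then characterize the optimal rates, show that infinite memory can be essential, and prove that the problem becomes solvable when there is only one label. We close with hardness results for typical label sequences and for reward.

## 2 Related Work

Shield decomposition has been extended to partial observability [14, 20] and to assume-guarantee contracts [1, 7]. Yang and Yoshida [20] choose a largest product set at each step. Adalat et al. [1] recover an optimal policy when a finite contract library represents it. Neither guarantee compares the output with all decentralized shields. In supervisory control, Overkamp and van Schuppen [15] characterize inclusion-maximal decentralized solutions. Quantitative permissiveness and entropy objectives have been studied in games of perfect information, where the optimum is computable [3, 6].

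Many decentralized existence problems are undecidable [16, 17, 19, 21], as is infinite-horizon planning under partial observation [4, 12]. In those problems the environment imposes the uncertainty. Here a safe solution always exists, and the only private information is an agent's own choice of action. A shield can remove that information at any step by allowing just one action. Doing so occasionally costs almost no rate, so a hardness proof must survive such deletions.

Our construction uses several earlier ideas. Checking a computation through privately marked times comes from distributed synthesis [16, 17]. Recovering a linear function from most of its values is due to Blum, Luby and Rubinfeld [5]. Fault-tolerant hierarchies of machines appear in Gács [10] and in Durand, Romashchenko and Shen [8]. Theorem 2 parallels Hochman and Meyerovitch's characterization of the entropies of multidimensional shifts of finite type [11], and we borrow their device of bounding the frequency of a symbol that grants free choices.

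## 3 Preliminaries

We use the framework of [13], except that individual shields may have infinite memory. Logarithms are in base 2.

**Definition 1 (MMDP)** *A multi-agent Markov decision process has a finite state set $\mathbb S$, a finite joint action set $\mathbb A=\prod_{i=1}^n\mathbb A_i$, rational initial and transition probabilities, and a reward function. Every joint action is available in every state. An abstraction function $f:\mathbb S\to L$ assigns labels to states. The MMDP is fully labelled if $f$ is injective.*

A *trace* is a word $w=(l_0,a_0)\cdots(l_{T-1},a_{T-1})$ over $L\times\mathbb A$. Its *weight* $p(w)$ is the probability of seeing these labels when these actions are played. It is *possible* if $p(w)>0$.

**Definition 2 (Centralized Shield)** *A safety specification is a DFA over $L\times\mathbb A$ whose language is nonempty and prefix-closed. It is a centralized shield if, after every accepted possible trace and every possible next label, it accepts some joint action.*

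**Definition 3 (Decentralized Shield)** *A decentralized shield $\sigma$ consists of one map per agent,*
$$\sigma_i:(L\times\mathbb A_i)^*\times L\to 2^{\mathbb A_i}\setminus\{\emptyset\}.$$
*It admits a trace if each agent's action at each step lies in the set given by its map. It enforces $\phi$ if $\phi$ accepts every possible admitted trace. It is finite-state if every $\sigma_i$ is computed by a finite automaton.*

The *coin environment* $\mathcal M_m$ has two agents and $\mathbb S=L=\mathbb A_1=\mathbb A_2=\{0,1\}^m$. It is fully labelled, and its states are independent and uniform whatever the agents do.

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. An algorithm *separates* two classes of inputs if it halts on every input, accepts the first class and rejects the second.

## 4 Measuring Permissiveness

**Definition 4 (Rate)** *Let $N_T(\sigma)$ be the total weight of the traces of length $T$ admitted by $\sigma$. The rate of $\sigma$ is*
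$$h(\sigma)=\limsup_{T\to\infty}\frac1T\log N_T(\sigma).$$
*For a centralized shield $\phi$, define $h(\phi)$ likewise from its accepted traces. Let $h^*(\phi)$ be the supremum of $h(\sigma)$ over decentralized shields enforcing $\phi$, and let $h_{\rm fin}(\phi)$ be the supremum over finite-state ones.*

The quantity $N_T/|\mathbb A|^T$ is the probability that agents who explore uniformly run for $T$ steps without an intervention. In a deterministic environment, $N_T$ is the number of possible admitted traces. In $\mathcal M_m$, it is that number divided by the number of label sequences.

A shield that always offers $d$ joint actions has rate $\log d$. In particular, prescribing one joint action gives rate 0, and
$$0\le h_{\rm fin}(\phi)\le h^*(\phi)\le h(\phi).$$

For finite-state $\sigma$, enforcement is decidable by a product construction. Moreover, $2^{h(\sigma)}$ is the spectral radius of a nonnegative rational matrix on the reachable product states. We can therefore compare $h(\sigma)$ effectively with any rational.

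**Problem 1 (Permissive Shield Decomposition)** *Given an MMDP and a centralized shield $\phi$, find a decentralized shield that enforces $\phi$ and has rate close to $h^*(\phi)$, or at least close to $h_{\rm fin}(\phi)$.*

## 5 Optimal Decentralized Shielding

Both versions of Problem 1 are unsolvable, already for $\mathcal M_1$.

**Theorem 1** *Let $\varepsilon\in(0,1/4)$ be rational. No algorithm separates the following classes of centralized shields $\phi$ for $\mathcal M_1$:*

- *those enforced by a finite-state decentralized shield $\sigma$ with $h(\sigma)=h(\phi)=1/4$;*
- *those with $h^*(\phi)\le\varepsilon$.*

The same construction, with a matching upper bound, determines which optimal rates occur.

**Theorem 2** *In a fully labelled MMDP, $h^*(\phi)$ is attained by a decentralized shield and is upper semicomputable, uniformly in the input. Conversely, every nonnegative upper semicomputable real is $h^*(\phi)$ for a centralized shield in some $\mathcal M_m$.*

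Two labels are the fewest for which this happens.

**Theorem 3** *If $|L|=1$, then $h_{\rm fin}(\phi)=h^*(\phi)$ for any number of agents. Given $\phi$ and a rational $\varepsilon>0$, one can compute a finite-state decentralized shield that enforces $\phi$ and has rate at least $h^*(\phi)-\varepsilon$.*

The proofs are in Appendices A–D. The construction behind the hardness results has three steps.

First, we make permissiveness produce private information. In each round, each agent guesses some upcoming labels, and it keeps its freedom only while it guesses correctly. A shield of high rate must often allow several guesses, so it must also allow wrong ones. We call the history in which an agent first guessed wrongly in round $s$ a *cell born in round $s$*. Any cell of one agent can occur together with any cell of the other. One finite automaton therefore constrains all pairs of cells at once.

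Second, we make the cells act as memory. The shield decides which cells exist, and it may omit most of them. We let each cell hold a few linear functions of the last $k$ symbols of a common stream. Any sufficiently dense group is then forced to reproduce that stream with delay exactly $k$. With this delay, a finite automaton can check a computation on a tape of length $k$.

Third, a group with delay $k$ organizes later cells into groups with delay $2k$. It tries many intervals of births, and one of them must be dense enough. The computation thus obtains unbounded space, and it can order the agents to give up their freedom.

## 6 Consequences for Shielded Agents

**Corollary 1** *Fix a rational $\varepsilon\in(0,1/4)$ and an algorithm that turns every centralized shield for $\mathcal M_1$ into a finite-state decentralized shield enforcing it. On some input with $h_{\rm fin}(\phi)=h(\phi)=1/4$, its output has rate at most $\varepsilon$.*

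Otherwise, testing whether the output has rate above $\varepsilon$ would contradict Theorem 1. There is also an obstruction that applies to automata however they are found.

**Corollary 2** *For every $\varepsilon>0$, some centralized shield for $\mathcal M_1$ has $h^*(\phi)=h(\phi)=1/4$ and $h_{\rm fin}(\phi)\le\varepsilon$.*

The rate averages over label sequences, so rare sequences can dominate it. It also ignores reward. Hardness remains when we remove either feature.

**Theorem 4** *Let $\varepsilon\in(0,1/4)$ be rational. No algorithm separates either of the following pairs of cases.*

*(a) The input is a centralized shield for $\mathcal M_1$. In the first case, $h(\phi)=1/2$, and a finite-state shield enforcing $\phi$ admits $2^{T/2-O(1)}$ joint action sequences along every label sequence of length $T$. In the second case, $h^*(\phi)\le1/4+\varepsilon$.*

*(b) The input is a two-agent MMDP, not necessarily fully labelled, with a centralized shield $\phi$. In the first case, a finite-state shield enforcing $\phi$ lets the agents earn long-run average reward 1, which is optimal even without a shield. In the second case, every policy has finite expected total reward under every decentralized shield enforcing $\phi$.*

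In the second case of (a), Markov's inequality and the Borel–Cantelli lemma bound the growth rate by $1/4+\varepsilon$ along almost every label sequence. Hence no approximation ratio above $1/2$ is achievable for the almost-sure or the worst-case growth rate.

## 7 Broader Impact and Limitations

These are worst-case results. Our specifications are large and artificial, and they depend on past actions that the labels do not reveal. They are consistent with the good empirical performance reported in [13]. They show that a general guarantee of permissiveness must restrict the input or the class of shields used for comparison.

For the almost-sure growth rate, we exclude only ratios above $1/2$. Theorem 4(b) uses policies that see more of the state than their shields do, as the framework of [13] permits.

## 8 Conclusion & Future Work

Every centralized shield can be decentralized safely, but no algorithm can retain a fixed positive fraction of the best achievable rate. This holds even when decentralization need not cost any rate.

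It remains open whether the long-run frequency of interventions under uniform exploration can be approximately minimized in fully labelled environments. It would also be useful to identify broad classes of specifications with $h_{\rm fin}=h^*$. In fully labelled MMDPs, the search at the end of Appendix D solves Problem 1 on any such class.

## References

[1] O. Adalat, E. Hamel-De le Court, and F. Belardinelli. Contract-based compositional shielding for safe multi-agent reinforcement learning. arXiv:2606.14130, 2026.

[2] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, and U. Topcu. Safe reinforcement learning via shielding. *AAAI*, 2018.

[3] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, and V. Kozyakin. Entropy games and matrix multiplication games. *STACS*, 2016.

[4] D. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.

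[5] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47, 1993.

[6] P. Bouyer, M. Duflot, N. Markey, and G. Renault. Measuring permissivity in finite games. *CONCUR*, 2009.

[7] A. H. Brorholt, K. G. Larsen, and C. Schilling. Compositional shielding and reinforcement learning for multi-agent systems. arXiv:2410.10460, 2024.

[8] B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.* 78, 2012.

[9] H. Furstenberg. Ergodic fractal measures and dimension conservation. *Ergodic Theory Dynam. Systems* 28, 2008.

[10] P. Gács. Reliable cellular automata with self-organization. *J. Stat. Phys.* 103, 2001.

[11] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* 171, 2010.

[12] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.

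[13] D. Melcer, C. Amato, and S. Tripakis. Shield decentralization for safe multi-agent reinforcement learning. *NeurIPS*, 2022.

[14] D. Melcer, C. Amato, and S. Tripakis. Shield decentralization for safe reinforcement learning in general partially observable multi-agent environments. *AAMAS*, 2024.

[15] A. Overkamp and J. H. van Schuppen. Maximal solutions in decentralized supervisory control. *SIAM J. Control Optim.* 39, 2000.

[16] G. Peterson and J. Reif. Multiple-person alternation. *FOCS*, 1979.

[17] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

[18] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[19] S. Tripakis. Undecidable problems of decentralized observation and control on regular languages. *Inf. Process. Lett.* 90, 2004.

[20] H. Yang and N. Yoshida. Generating local shields for decentralised partially observable Markov decision processes. arXiv:2604.06873, 2026.

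[21] X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.

## A Hardness of Shield Decentralization

### A.1 Definitions

**Definition 5 (Population)** *A population over a finite alphabet $\Gamma$ consists of a set $S\subseteq\mathbb N$ of cells, a sequence of pay bits $b(t)\in\{0,1\}$, and a sequence of reports $x_s(t)$ for each $s\in S$. Cell $s$ is born in round $s$: we have $x_s(t)=\bot$ for $t\le s$, and $x_s(t)\in\Gamma$ for $t>s$.*

*A monitor is a safety DFA over $\{0,1\}\times(\Gamma\cup\{\bot\})^2$. A population is legal if, for all $s,s'\in S$, including $s=s'$, the monitor accepts every prefix of $(b(t),x_s(t),x_{s'}(t))_{t\ge0}$.*

Let $P$ be a Turing machine that prints rationals in $[0,1]$ and may halt. Let $\alpha$ be the infimum of 1 and all the printed numbers. Appendix B proves the following lemma.

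**Lemma 1** *From $P$ and a rational $\theta\in(0,1)$, one can compute $\Gamma$ and a monitor with these properties.*

*(a) Some legal population has $S=\mathbb N$ and pay bits of density $\alpha$. If $\alpha\in\{0,1\}$, its pay bits are constant.*

*(b) If $P$ halts and $\alpha=1$, there is an integer $\nu$ such that the reports $x_s(t)$ of this population, for $t>s$, depend only on $s\bmod\nu$ and $\min(t-s,\nu)$.*

*(c) For every $\lambda>\max(\alpha,\theta)$, there is an $H$ such that every legal population satisfies*
$$|\{t<T:\ t\in S,\ b(t)=1\}|\le\lambda T+H\qquad\text{for all }T.$$

We turn this monitor into a specification $\psi$ for $\mathcal M_m$. Put $K=(2|\Gamma|+2)^2$, and choose $R$ so that $M=2^{mR}$ satisfies $K\le M^\theta$.

A *round* consists of four stages of $R$ steps. In each stage, the labels spell one of $M$ words, and so do each agent's actions. Initially both agents are *free*, and a *gate* is open. The stages are as follows.

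1. **Report.** Each agent spells a pair $(b,x)\in\{0,1\}\times(\Gamma\cup\{\bot\})$ in a fixed injective code, with $x=\bot$ exactly when it is free. The two pay bits must agree, and the monitor must accept the reports so far. If both agents stopped being free in the same round, their reports must be equal.
2. **Bonus.** If $b=1$ and the gate is open, free agents may act arbitrarily. If $b=1$ and the labels of this stage are not all zero, the gate closes permanently at the end of the stage.
3. **Guess.** Free agents may act arbitrarily.
4. **Draw.** A free agent stops being free, permanently, if its word from the guess stage differs from the labels of this stage.

All other actions must be 0. These conditions need only finite memory, so they define a DFA $\psi$.

The population in Lemma 1(a) gives a decentralized shield $\sigma^\circ$. It makes a free agent report $(b(t),\bot)$, and makes an agent that stopped being free in round $s$ report $(b(t),x_s(t))$. It allows every bonus action and guess that the rules allow. This shield enforces $\psi$, since on any finite trace a free agent reports like a cell that is born later.

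Let $\phi$ be $\psi$ restricted to the winning region of its centralized safety game. Every decentralized shield enforcing $\psi$ stays in that region, because it can continue safely against all labels. Thus $\phi$ is a centralized shield, and $\phi$ and $\psi$ are enforced by the same decentralized shields.

When $\alpha\in\{0,1\}$, we also use the *constant variant*, in which $\psi$ additionally forbids the pay bit to change. The shield $\sigma^\circ$ enforces this variant too.

### A.2 Proof of correctness

**Lemma 2** *We have*
$$\frac m4\,\alpha\le h(\sigma^\circ)\le h^*(\phi)\le\frac m4\max(\alpha,\theta).$$
*If $P$ halts and $\alpha=1$, then $\sigma^\circ$ is finite-state. The constant variant satisfies the same statements, and also $h(\phi)\le m/4$.*

*Proof.* The *status* of a trace records which agents are free and whether the gate is open. Let $W_\tau$ be the weight of the admitted traces of $\tau$ rounds that still have the initial status.

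**Lower bound.** Under $\sigma^\circ$, a bonus stage with $b=1$ contributes a factor $M^2\cdot M^{-1}$ to $W_\tau$. The guess and draw stages together contribute $M\cdot M^{-1}$. Thus $W_\tau=M^{\sum_{t<\tau}b(t)}$, and
$$h(\sigma^\circ)\ge\frac{\alpha\log M}{4R}=\frac{\alpha m}4.$$
The finite-state claim follows from Lemma 1(b).

**Reduction to $W_\tau$.** Let $\sigma$ be any decentralized shield enforcing $\phi$. The status changes in at most three rounds, and any round multiplies the weight by at most $M^8$.

A round that preserves a status other than the initial one multiplies the weight by at most $K$. Indeed, there are at most $K$ joint reports, and the draw determines the guess of every agent that stays free. A bonus is available only if exactly one agent is free and the gate is open. Its factor $M$ is then cancelled by the probability $1/M$ that the gate stays open. Summing over the times of the status changes gives
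$$N_{4RT}\le(T+1)^3M^{24}\max_{\tau\le T}W_\tau K^{T-\tau}.\tag{1}$$

This bound also holds for the traces accepted by $\phi$. In the constant variant these satisfy $W_\tau\le2M^\tau$, which proves $h(\phi)\le m/4$. It suffices to consider whole rounds here and below, because $N_T$ is nondecreasing.

**Extracting a population.** Fix an infinite label sequence. A *play* of agent $i$ is an action sequence that $\sigma_i$ allows along it. Every finite play extends to an infinite one. Since labels do not depend on actions, any play of agent 1 and any play of agent 2 together form a safe trace.

It follows that all plays report the same pay bit $b_t$ in round $t$. This bit is determined by the labels up to the end of the report stage. Let $\beta_t=1$ if each agent has a play that stops being free in round $t$, and let $\beta_t=0$ otherwise. This is determined by the labels up to the end of round $t$.

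For each $s$ with $\beta_s=1$, choose one such infinite play for each agent. The two plays have equal reports, which we call $x_s$. These reports form a legal population. By Lemma 1(c), for any $\lambda>\max(\alpha,\theta)$ and every label sequence,
$$\sum_{t<\tau}b_t\beta_t\le\lambda\tau+H.\tag{2}$$

**Bounding $W_\tau$.** Now let the labels be random. Let $\Lambda_\tau$ be the event that, after $\tau$ rounds, the gate is open and each agent has a play that is still free. Put
$$Y_\tau=\mathbf 1_{\Lambda_\tau}\,M^{\sum_{t<\tau}(b_t+1-\beta_t)}.$$

We claim that $\mathbb EY_\tau\le1$. Condition on the labels through the report stage of round $t$, and suppose that $\Lambda_t$ holds. The gate stays open with probability $M^{-b_t}$, which cancels the factor $M^{b_t}$.

Condition further on the labels through the guess stage. Let $J$ be the set of words that both agents can guess in a free play. The event $\Lambda_{t+1}$ requires the draw to lie in $J$. If $|J|\ge2$, each agent has a wrong guess whatever is drawn, so $M^{1-\beta_t}=1$. If $|J|\le1$, the draw lies in $J$ with probability at most $1/M$, while $M^{1-\beta_t}\le M$. Hence $\mathbb EY_{t+1}\le\mathbb EY_t$, which proves the claim.

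Each agent has at most $M^{\sum_{t<\tau}b_t}$ plays that remain free for $\tau$ rounds. Using $b_t+\beta_t-1\le b_t\beta_t$ and (2),
$$W_\tau\le\mathbb E\Big[\mathbf 1_{\Lambda_\tau}M^{2\sum_{t<\tau}b_t}\Big]
=\mathbb E\Big[Y_\tau M^{\sum_{t<\tau}(b_t+\beta_t-1)}\Big]\le M^{\lambda\tau+H}.$$
Together with (1) and $K\le M^\lambda$, this gives $h(\sigma)\le\lambda m/4$. Let $\lambda$ decrease to $\max(\alpha,\theta)$. ∎

**Proof of Theorem 1.** There are disjoint recursively enumerable sets $E_0,E_1$ that no algorithm separates [18]. Let $P_e$ enumerate both sets. It halts without printing if it finds $e\in E_1$, and prints 0 if it finds $e\in E_0$. Take the constant variant with $m=1$ and $\theta=4\varepsilon$. This computes a centralized shield from every $e$. By Lemma 2, it sends $E_1$ into the first class and $E_0$ into the second. ∎

**Proof of the converse in Theorem 2.** Let $x>0$ be upper semicomputable. Choose $m\ge4x$, a machine $P$ with $\alpha=4x/m$, and a rational $\theta\in(0,\alpha)$. Lemma 2 gives $h^*(\phi)=x$. For $x=0$, take a shield that allows a single joint action. ∎

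**Proof of Corollary 2.** We may assume that $\varepsilon<1/4$ is rational. Let $P_e$ simulate machine $e$ and print 0 if it halts. Form $\phi_e$ as in the proof of Theorem 1. The set of $e$ with $h_{\rm fin}(\phi_e)>\varepsilon$ is recursively enumerable, and by Lemma 2 it contains only nonhalting machines. It must therefore omit some nonhalting $e$. For that $e$ we have $\alpha=1$, so $h^*(\phi_e)=h(\phi_e)=1/4$. ∎

**Proof of Theorem 4.** Use the reduction of Theorem 1, but let the gate never close. Then (1) holds with $KM$ in place of $K$, and (2) is unchanged. The argument above gives $\mathbb EY_\tau\le1$ for
$$Y_\tau=\mathbf 1_{\Lambda_\tau}M^{\sum_{t<\tau}(1-\beta_t)}.$$

(a) If $e\in E_1$, then $\sigma^\circ$ is finite-state and admits at least $M^{2T}$ joint action sequences in $T$ rounds, along every label sequence. Inequality (1) gives $h(\phi)\le1/2$, so equality holds. If $e\in E_0$, the inequality $2b_t+\beta_t-1\le1+b_t\beta_t$ gives $W_\tau\le M^{(1+\lambda)\tau+H}$ for every $\lambda>\theta$. Hence $h^*(\phi)\le(1+\theta)/4$.

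(b) Add to the state the position in the round and the word to be drawn, sampled uniformly when the round begins. The label still shows only the current coin. The label process, and hence the set of enforcing shields, is unchanged. Give reward 4 at each bonus step where both agents play 1, and reward 0 otherwise. No policy has long-run average reward above 1.

If $e\in E_1$, agents under $\sigma^\circ$ can always guess correctly and earn average reward 1. If $e\in E_0$, fix $\lambda\in(\theta,1)$. A reward in round $t$ requires $\Lambda_t$ and a constant pay bit equal to 1. By (2), this implies $Y_t\ge M^{(1-\lambda)t-H}$. By Markov's inequality its probability is at most $M^{H-(1-\lambda)t}$, which is summable. ∎

## B Constructing the Monitor

This appendix proves Lemma 1. All times are measured in rounds.

### B.1 Definitions

**The test.** Let $\alpha_k$ be the minimum of 1 and the numbers that $P$ prints within $k$ steps. Then $\alpha_k$ decreases to $\alpha$. On input $\mu\in\{0,1\}^k$, a machine $\mathcal V$ gives one of three verdicts:

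- *reject*, if $\mu$ has more than $\lceil\alpha_kk\rceil$ ones;
- otherwise *stop*, if $P$ halts within $k$ steps and $\alpha_k=1$;
- otherwise *continue*.

This takes linear space. By enlarging the tape alphabet, we make $\mathcal V$ a deterministic one-tape machine that stays within its $k$ input squares. We encode a configuration with $\gamma\ge1$ bits per square. Since $\mathcal V$ halts, it visits at most $2^{\gamma k}$ configurations.

**Constants.** Put $C=\lceil4/\theta\rceil$. Choose $D\ge\gamma$ with $0.99^D<\theta/2$ and $2^D\ge C+4$. For $k=2,4,8,\dots$, put $\nu_k=(k/2)\,2^{4Dk}$. Then
$$k\mid\nu_k,\qquad k+k2^{\gamma k}\le\nu_k,\qquad \nu_{2k}/\nu_k=2^{4Dk+1}>C+4.\tag{3}$$

**Sessions.** A report has two *tracks*. Each track consists of idle stretches and *sessions*. A session is a *header* followed by a *body*, and each symbol indicates which part it belongs to. The length $k$ of the header is the *width* of the session.

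The header spells $4D$ words of $\mathbb F_2^k$ in parallel, one coordinate per round. They are grouped into $D$ *blocks* $(u',u'',v',v'')$. The *pair* of a block is $(u,v)=(u'+u'',\,v'+v'')$. Each block has four *slots*, with the *names*
$$u,\qquad v,\qquad v+\operatorname{sh}u,\qquad v+e,$$
where $\operatorname{sh}(u_0,\dots,u_{k-1})=(u_1,\dots,u_{k-1},0)$ and $e=(0,\dots,0,1)$.

Number the rounds of the body $j=0,1,\dots$. In round $j$, the session shows two symbols $z(j),y(j)$ and a value for each slot. All of these lie in $\mathbb F_2^r$, where $r=2+\gamma+8D$. We take them to be zero for $j<0$. The alphabet $\Gamma$ is thus independent of the width.

A slot named $w$ is *correct* if it always shows
$$X_w(j)=\sum_{i=0}^{k-1}w_i\,z(j-i).$$
The session is *faithful* if $y(j)=z(j-k)$ throughout. Note that $X_w$ is linear in $w$, and that
$$X_u(j)=u_0z(j)+X_{\operatorname{sh}u}(j-1),\qquad X_e(j-1)=z(j-k).\tag{4}$$

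Besides this format, the monitor enforces five rules.

**Rule 1 (Equations).** The values $\xi_1,\dots,\xi_4$ of the slots of a block with pair $(u,v)$ satisfy
$$\xi_1(j)=u_0z(j)+\xi_2(j-1)+\xi_3(j-1),\qquad y(j)=\xi_2(j-1)+\xi_4(j-1).$$

**Rule 2 (Agreement).** Two sessions are *partners* if they use the same track and their headers occupy the same rounds. In particular, a session is its own partner. Partners show the same $z$ and $y$, and their slots with equal names show equal values.

**Rule 3 (Program).** A fixed automaton reads $b$, $z$ and $y$ during the body. It may reject, and it determines when the session ends.

One coordinate of $\mathbb F_2^r$ is the *tick*. The tick of $z(0)$ must be 1, and for $j\ge1$ the ticks of $z(j)$ and $y(j)$ must agree. In a faithful session, the ticks therefore cut the body into *rows* of $k$ rounds. Each other coordinate of $z$ is a *register*, holding one $k$-bit word per row. Through $y$, the automaton reads each row alongside the previous one. It checks the following.

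- One register $\mu$ is arbitrary in the first row and never changes. In each round of each row, the pay bit is at most the current bit of $\mu$.
- Another $\gamma$ registers hold the successive configurations of $\mathcal V$ on input $\mu$, one per row. The verdict *reject* is a violation. After *stop*, there are no further rows.
- After *continue*, the session *teaches*. The remaining registers $c_1,\dots,c_{8D}$ form a counter modulo $2^{8Dk}$, with one base-$2^{8D}$ digit per round, least significant first. The counter starts at an arbitrary value and increases by one in each row. Each overflow to zero begins a *lap*, which lasts $k2^{8Dk}=\nu_{2k}$ rounds. There are no further rows after $C+2$ complete laps.

The session ends with the first round after its last row, so that the automaton sees the closing tick.

We say that a slot *spells* the word formed by its tick coordinates during a row. In a faithful session, a correct slot spells its own name in every row.

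We identify a counter value $(c_1,\dots,c_{8D})$ with the header of width $2k$ whose words are the concatenations $c_1c_2,\ c_3c_4,\ \dots$. The $c_g$ are the *halves* of this header, and each block has eight halves. Taking $k=1$ identifies the residues modulo $\nu_2=2^{8D}$ with the headers of width 2.

**Rule 4 (Teaching).** Suppose the second cell is born during lap $a\le C$ of a session of the first cell, in a row with counter $(c_1,\dots,c_{8D})$. Then it must open a session on the other track, with a header $(c_1',\dots,c_{8D}')$ that fills exactly the first two rows of lap $a+2$. If a slot of the teaching session spelled $c_g$ in the birth row, then $c_g'$ must equal what that slot spells in the row where $c_g'$ is shown.

**Rule 5 (Seeding).** Cell $s$ opens a session of width 2 on track 0 in round $(\lfloor s/\nu_2\rfloor+2)\nu_2$, with header $s\bmod\nu_2$.

All five rules need only finite memory.

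- Rule 1 needs the bits $u_0$ and the previous symbols.
- For Rule 2, coordinate $i$ of a name depends only on header symbols $i$ and $i+1$, and on whether $i$ is last. The monitor compares names as they pass and stores a $4D\times4D$ table of equalities.
- Rule 3 involves only copying, steps of a one-tape machine, and addition with a carry.
- For Rule 4, the monitor reads the rows from the ticks and compares every slot with every counter register in each row. For each of the two tracks, it retains the $4D\times8D$ table from the birth row and a lap count.
- Rule 5 needs bounded counters.

### B.2 Proof of correctness

**Proof of Lemma 1(a) and (b).** For $t=\sum_it_i2^i$ in binary, let $\rho(t)=\sum_it_i2^{-i-1}$. Set $b(t)=1$ exactly when $\rho(t)<\alpha$.

Let $k$ be a power of two. The numbers $\rho(0),\dots,\rho(k-1)$ are $0,1/k,\dots,(k-1)/k$ in some order, and
$$\rho(t\bmod k)\le\rho(t)<\rho(t\bmod k)+1/k.$$
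Hence $b$ has density $\alpha$, the word $b(0)\cdots b(k-1)$ has $\lceil\alpha k\rceil$ ones, and $b(t)\le b(t\bmod k)$. Also, $b$ is constant when $\alpha\in\{0,1\}$.

Take $S=\mathbb N$. Cell $s$ opens one session of each width $k=2,4,8,\dots$, up to and including the first width at which $\mathcal V$ says *stop*, if there is one. The sessions alternate between the tracks, beginning with track 0. The session of width $k$ is defined as follows.

- It starts in round $(\lfloor s/\nu_k\rfloor+2)\nu_k$, with header $\lfloor2s/k\rfloor\bmod2^{4Dk}$.
- It is faithful, and all its slots are correct.
- It follows the program with $\mu=b(0)\cdots b(k-1)$. Unused register bits are zero.
- In a teaching row that starts in round $t$, its counter is $t/k\bmod2^{8Dk}$.

This session starts at an age $t-s$ in $(\nu_k,2\nu_k]$. By (3), it ends by age
$$3\nu_k+(C+3)\nu_{2k}+1\le(C+4)\nu_{2k}<\nu_{4k}.$$
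So sessions on the same track do not overlap.

Rule 1 follows from (4). Partners have the same width and starting round, hence the same $z$, which gives Rule 2. Rows begin at multiples of $k$, and $\alpha\le\alpha_k$, so Rule 3 holds.

The laps of a session of width $k$ are intervals $[j\nu_{2k},(j+1)\nu_{2k})$. A cell born in such a lap opens its session of width $2k$ in round $(j+2)\nu_{2k}$, and its header is the counter of its birth row. Every slot spells the same word in all rows, so Rule 4 holds. Rule 5 holds by definition. This proves (a).

If $P$ halts and $\alpha=1$, only finitely many widths occur. The reports then depend only on the age and on $s$ modulo the largest $\nu_k$ used, and they are idle beyond a bounded age. Any sufficiently large multiple of that $\nu_k$ satisfies (b). ∎

For part (c), fix an arbitrary legal population. A *crew* is an equivalence class of partner sessions. Its members share $z$ and $y$, so they also end together. A crew of width $k$ is *dense* if at least $9/10$ of all pairs in $(\mathbb F_2^k)^2$ occur in its headers. We show that a dense crew computes correctly and produces a dense crew of twice its width.

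**Lemma 3** *A dense crew of width $k$ is faithful. Moreover, there is a set $G\subseteq\mathbb F_2^k$ of density at least $4/5$ such that every $w\in G$ names a slot of the crew, and all slots with names in $G$ are correct.*

*Proof.* Let $G$ consist of those $u$ for which $(u,v)$ occurs for at least half of all $v$. At most $1/10$ of the pairs are missing, so the complement of $G$ has density at most $1/5$.

Since $1/2+1/5+1/5<1$, for every $u\in G$ and every $w$ there is a $v$ such that $(u,v)$ occurs and both $v$ and $v+w$ lie in $G$.

We prove by induction on $j$ that every slot named $u\in G$ shows $X_u(j)$. This holds for $j=-1$. For the inductive step, choose $v$ as above with $w=\operatorname{sh}u$. By Rule 1 and (4), the first slot of a block with pair $(u,v)$ shows
$$u_0z(j)+X_v(j-1)+X_{v+\operatorname{sh}u}(j-1)=X_u(j).$$
By Rule 2, every slot named $u$ shows the same value.

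Finally, take any $u\in G$ and choose $v$ for $w=e$. Rule 1 gives $y(j)=X_e(j-1)=z(j-k)$. ∎

Call an interval of rounds *populated* if at least a fraction $\theta/2$ of its rounds belong to $S$.

**Lemma 4** *If a dense crew of width $k$ teaches, and its lap $a\le C$ is populated, then a dense crew of width $2k$ starts at the beginning of lap $a+2$. If $[j\nu_2,(j+1)\nu_2)$ is populated, then a dense crew of width 2 starts in round $(j+2)\nu_2$.*

*Proof.* By Rule 4, the cells born in lap $a$ open sessions of width $2k$ that are partners of one another.

Each counter value occurs in exactly one row of the lap, and at least a fraction $\theta/2$ of the rows contain a birth. A counter value is a $D$-tuple of blocks. Let $E$ be the set of blocks that occur in the counter of some row containing a birth, and let $\delta$ be its density among all blocks. All those counters lie in $E^D$. Thus $\delta^D\ge\theta/2$, and so $\delta>0.99$.

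Take $G$ from Lemma 3, and call a block *good* if all eight of its halves lie in $G$. Each half of a good block is the name of a correct slot of the teaching crew, and that slot spells the half in every row. By Rule 4, every good block in $E$ therefore appears unchanged in a header of the new crew.

Every pair $(u,v)\in(\mathbb F_2^{2k})^2$ arises from the same number of blocks. In a uniformly random block with this pair, the eight halves form four independent couples $(x,x+w)$, with $x$ uniform and $w$ fixed. Such a block is good with probability at least $(3/5)^4>1/10$.

If a pair is missing from the new crew, then all its good blocks lie outside $E$. The missing pairs therefore have density at most $0.01/0.1=1/10$.

The second statement follows from the same count, since Rule 5 makes every block in $E$ appear unchanged. ∎

**Proof of Lemma 1(c).** We may assume $\lambda<1$. Then $\alpha<1$, so $\mathcal V$ never says *stop*. A faithful session in a legal population cannot reach *reject*. Hence every dense crew teaches.

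By (3), we can choose a power of two $k^*\ge2$ with
$$\alpha_{k^*}+\frac1{k^*}+(C+4)\frac{\nu_{k^*}}{\nu_{2k^*}}\le\lambda.\tag{5}$$
Put $H=2\nu_{2k^*}$. This does not depend on the population.

Let $S'=\{t\in S:b(t)=1\}$. It suffices to show that every round begins an interval of length at most $H$ in which $S'$ has density at most $\lambda$. Covering $[0,T)$ by consecutive intervals of this kind then proves (c).

Suppose instead that some $t_0$ satisfies
$$|S'\cap[t_0,t_0+d)|>\lambda d\qquad\text{for all }1\le d\le H.\tag{6}$$

Consider $C$ consecutive intervals of length $\nu_k$, where $k\le k^*$, the first of which starts in $[t_0,t_0+2\nu_k]$. By (6), together they contain more than $(\theta C-2)\nu_k\ge\theta C\nu_k/2$ births. So one of them is populated.

We claim that for each $k=2,4,\dots,k^*$, a dense crew of width $k$ starts in $[t_0,\,t_0+(C+3)\nu_k]$. For $k=2$, apply the preceding observation to the first $C$ intervals $[j\nu_2,(j+1)\nu_2)$ that start at or after $t_0$, and use Lemma 4.

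Suppose the claim holds for some $k<k^*$. By (3), that crew begins teaching by round
$$t_0+(C+4)\nu_k\le t_0+\nu_{2k}.$$
Whatever its initial counter, its first lap begins by round $t_0+2\nu_{2k}$. One of its first $C$ laps is therefore populated. Lemma 4 gives a dense crew of width $2k$ that starts by round $t_0+2\nu_{2k}+(C+1)\nu_{2k}$. This proves the claim.

The body of the resulting crew of width $k^*$ begins in round $t_0+a$, for some $0\le a\le(C+4)\nu_{k^*}$. Its first $\nu_{2k^*}$ rounds consist of whole rows. By Rule 3, each row contains at most $\lceil\alpha_{k^*}k^*\rceil$ rounds with pay bit 1. For $d=a+\nu_{2k^*}\le H$, inequality (5) gives
$$|S'\cap[t_0,t_0+d)|\le a+\Big(\alpha_{k^*}+\frac1{k^*}\Big)\nu_{2k^*}\le\lambda d.$$
This contradicts (6). ∎

## C The Optimal Rate Is Attained and Upper Semicomputable

We prove the first half of Theorem 2. The passage to a subtree of uniformly large growth follows an idea of Furstenberg [9].

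A *configuration* is a pair, consisting of an MMDP state and a state of $\phi$, that can be reached after an accepted possible trace. A *$T$-step shield* from a configuration is a decentralized shield that is defined and safe for $T$ steps from there. There are finitely many of these. Let $U_T$ be the largest value of $N_T$ among them, over all configurations. It is a computable rational, and $U_T\ge1$.

Fix an admitted possible trace of length $t$ and the next state. Fixing the corresponding prefix in each individual map leaves a *residual* decentralized shield from the new configuration. Labels identify states, so weights multiply, and
$$N_{t+t'}(\sigma)\le N_t(\sigma)\,U_{t'}.\tag{7}$$
In particular, $U_T$ is submultiplicative. By Fekete's lemma,
$$\eta:=\inf_T\frac1T\log U_T=\lim_T\frac1T\log U_T\ \ge\ h^*(\phi).$$
The number $\eta$ is upper semicomputable, uniformly in the input. It remains to attain it.

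Call an $H$-step shield *thick* if $N_t\ge2^{\eta t}$ for all $t\le H$. Suppose that for some $H$ no configuration has a thick $H$-step shield. By finiteness, there is a $\lambda<\eta$ such that every $H$-step shield satisfies $N_t\le2^{\lambda t}$ for some $1\le t\le H$. For $T\ge H$, inequality (7) then gives
$$U_T\le\max_{1\le t\le H}2^{\lambda t}U_{T-t}.$$
Hence $U_T=O(2^{\lambda T})$, a contradiction.

Thick shields therefore exist for every $H$, and their truncations are thick. By König's lemma, some configuration has an infinite shield $\sigma$ with $N_t(\sigma)\ge2^{\eta t}$ for all $t$.

Choose an accepted possible trace that leads to this configuration. Prescribe its joint actions as long as the states follow it, and switch to $\sigma$ on arrival. If the states deviate, prescribe one safe joint action at every later step. Every agent can track $\phi$ while the actions are prescribed, so this is a decentralized shield enforcing $\phi$. The switch occurs with positive probability, so its rate is at least $\eta$. ∎

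## D Environments with One Label

We prove Theorem 3. With one label every trace has weight 1. We may therefore replace the MMDP by a one-state MMDP, and Appendix C gives $h^*(\phi)=\eta$. Fix $\varepsilon>0$.

A shield *from* a set $B$ of reachable accepting states of $\phi$ is one that is safe from every state in $B$. Call a nonempty $B$ *rich* if it has a thick $H$-step shield for every $H$. By Appendix C, some singleton is rich. Fix $H\ge1$ so large that every nonempty set with a thick $H$-step shield is rich.

**Lemma 5** *For every rich $B$, there are $T\ge1$ and sets $X_i\subseteq\mathbb A_i^T$ such that $X=\prod_iX_i$ is safe from $B$, has at least $2^{(\eta-\varepsilon)T}$ elements, and leads from $B$ to a rich set of states.*

*Proof.* By König's lemma, $B$ has an infinite shield $\sigma$ with $N_t(\sigma)\ge2^{\eta t}$ for all $t$. Each admitted trace has a residual $H$-step shield, and there are at most $J$ possible residuals, for some constant $J$. Agent $i$'s residual map depends only on its own actions. Thus the admitted traces of a given length with a given residual form a product set.

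Call a trace *good* if its residual is thick. Suppose that some length $T\ge1$ has at least $J2^{(\eta-\varepsilon)T}$ good traces. Let $X$ consist of those with the most common residual. That residual is a thick $H$-step shield from the set of states reached, so this set is rich, as required.

Suppose now that there is no such $T$. By finiteness, we can choose $\lambda\in(\eta-\varepsilon,\eta)$ and $\kappa<1$ such that every residual that is not thick satisfies $N_t\le\kappa2^{\lambda t}$ for some $1\le t\le H$. Give a trace $w$ the mass $2^{-\lambda|w|}$. The good traces have finite total mass.

Build a tree rooted at the empty trace. The children of a good node are its admitted one-step extensions. The children of any other node are its admitted $t$-step extensions, with $t$ as above. Let $\Phi_j$ be the mass of generation $j$, and let $g_j$ be the mass of its good nodes. Then
$$\Phi_{j+1}\le\kappa\Phi_j+|\mathbb A|2^{-\lambda}g_j.$$
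Each trace occurs at most once in the tree, so $\sum_jg_j<\infty$. Hence $\sum_j\Phi_j<\infty$.

Every admitted trace extends some node of the tree by fewer than $H$ steps. Therefore $N_T(\sigma)=O(2^{\lambda T})$, which contradicts $N_T(\sigma)\ge2^{\eta T}$. ∎

Choose one product set from Lemma 5 for each rich set. Prescribe a safe path to a rich singleton, and then concatenate the chosen product sets. The resulting sequence of rich sets does not depend on the agents' choices, and it is eventually periodic. Each agent can thus follow its own factors with a finite automaton. This shield enforces $\phi$ and has rate at least $\eta-\varepsilon$. Hence $h_{\rm fin}(\phi)=h^*(\phi)$.

To compute a shield, enumerate all pairs consisting of a finite-state shield $\sigma$ that enforces $\phi$ and an integer $T\ge1$. Stop when
$$h(\sigma)>\frac1T\log U_T-\varepsilon.$$
After exponentiation this is a comparison of algebraic numbers, so it is decidable. The search terminates because $h_{\rm fin}(\phi)=\eta$, and its output has rate greater than $h^*(\phi)-\varepsilon$. ∎
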